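# Sparse Reinforcement Learning Without Monotonicity

Claude

*Autonomous unpublished manuscript*

**Abstract.** Two results are presented, one on feature selection in batch reinforcement learning (RL) and one on sparse solutions of non-monotone equations. For RL, a polynomial-time algorithm learns an optimal Q-function that is $k$-sparse in $n$ features from a number of off-policy transitions that is nearly linear in $k$ and logarithmic in $n$. Only the optimal Q-function has to be representable. The structural requirement is that least-squares temporal-difference (LSTD) evaluation of Boltzmann policies stay well conditioned when a few irrelevant features are added to the relevant ones. No monotonicity, Minty, P-matrix, or Bellman-completeness condition is needed. If the relevant weights exceed the noise level, the method converges linearly to the unpenalized fixed point of an oracle that knows the relevant features. The underlying theorem finds the sparse zero of any nonlinear map whose Jacobian has condition number at most $\kappa$ on the principal blocks of size $O(\kappa^2k)$ that contain the support. This block size is optimal up to a constant for black-box methods. The RL problem is also shown to become NP-hard, under randomized reductions, if conditioning is assumed only for deterministic policies.

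## I. Introduction

Batch reinforcement learning (RL) seeks a good policy from a fixed collection of transitions. A standard approach is least-squares policy iteration (LSPI) [2], which alternates greedy improvement with least-squares temporal-difference (LSTD) evaluation over a dictionary of features. When the dictionary is larger than the dataset, the few features that matter have to be selected from the same data.

Three obstacles separate this task from sparse regression. The off-policy LSTD matrix is neither symmetric nor monotone. It can be singular on a set of features that misses a relevant one. Finally, even if the optimal Q-function is sparse, the Q-functions of the intermediate policies need not be sparse, or even representable.

### A. Feature selection in RL

Kolter and Ng [3] introduced the $\ell_1$-regularized LSTD fixed point, whose computation relies on a P-matrix condition. Its on-policy error was analyzed in [4], and greedy alternatives were studied in [5]. Dantzig-type estimators handle off-policy evaluation of a fixed policy [6], [7]. They are convex programs because the evaluation equation is linear, which the optimality equation is not.

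For control, guarantees that are logarithmic in the number of features are available when the transition model itself is sparse and linear [8], [9]. Efficient offline control has also been studied, without sparsity, when the Q-function of every policy is representable [10]. The method of [11] needs only the optimal Q-function to be representable, but it compares all pairs of candidate functions. Some condition beyond representability and feature coverage is unavoidable [12]. For a fixed policy, invertibility of the LSTD matrix is what moment-based estimators need [13]; see also [14].

The starting point of this work is the paper of Suzuki and Slavakis [1]. To reduce shrinkage bias, they regularize LSTD by a non-convex penalty and apply a splitting method to the resulting non-monotone inclusion. Convergence to a solution is proved under a weak Minty variational inequality (MVI), whose validity in RL is left open. Their policy iteration may oscillate, and its performance bound assumes an evaluation-error bound that is also left open.

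### B. Sparse regression

Guarantees for non-convex sparse estimators rest on restricted strong convexity [15]–[18], that is, on strong monotonicity of a gradient along sparse directions. For nonlinear estimating equations, statistical rates are known without such a property [19], but the estimator is in general a non-convex program. Splitting methods tolerate non-monotonicity when the weak MVI parameter is small relative to the inverse Lipschitz constant [20], [21]. This leaves the following question: *if LSTD is merely well posed around the relevant features, can those features and the optimal Q-function be found efficiently and without shrinkage bias?*

### C. Contributions

The question is answered affirmatively.

1. A polynomial-time batch algorithm estimates a sparse optimal Q-function at the minimax rate in $(k,n,m)$, where $m$ is the number of transitions. Under a minimum-signal condition, it reaches the oracle LSPI fixed point (Theorem 4). This appears to be the first polynomial-time guarantee for batch control that is logarithmic in $n$ and requires representability of the optimal Q-function alone.
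2. For general nonlinear equations, restricted strong monotonicity is replaced by restricted invertibility, and only on supersets of the support (Theorem 8).
3. Two lower bounds delimit these hypotheses. The block size $\kappa^2k$ cannot be reduced in order (Theorem 9). Conditioning for all deterministic policies does not suffice, even together with a weak MVI (Proposition 10).
4. The hypotheses are verified for state aggregation, sparse linear models, the noise features of [1], and temporally correlated distractors. They also hold on an instance where LSPI cycles and fitted Q-iteration diverges (Section V).

### D. Prior art on the algorithmic tools

The inner routine is gradient descent on a smoothed squared residual, in the spirit of Greedy-GQ [22]. The outer routine measures progress by the number of relevant coordinates collected. This idea is related to Clarkson's algorithm [23], to the charging argument of [24], and most closely to the sampling step that Axiotis and Sviridenko [18] use for convex objectives. The output rule is the median device of [25].

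The new ingredient is an alternative that needs no objective function. While the current features are inadequate, either the residual or its image under the transposed Jacobian places a fixed share of its energy on the missing relevant features.

### E. Structure of the manuscript

Section II fixes notation. Section III states the RL result, and Section IV develops the general theory and the lower bounds. Section V gives examples, and Section VI concludes. Proofs are collected in the appendices.

## II. Preliminaries

For $U\subseteq\{1,\dots,n\}$, let $\mathbb R^U$ be the subspace of vectors supported on $U$, and let $v_U$ be the projection of $v$ onto it. The submatrix of $J$ with rows $U$ and columns $V$ is $J_{UV}$. The symbol $\|\cdot\|$ denotes the Euclidean or spectral norm, and
$$\|v\|_{(K)}:=\max_{|U|\le K}\|v_U\|.$$
The letter $C$ denotes absolute constants.

### A. Background on RL

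Consider a Markov decision process (MDP) with a finite action set $\mathfrak A$, $|\mathfrak A|\ge2$, a discount factor $\gamma\in(0,1)$, and a bounded one-step loss $g$. The Q-function of a policy $\pi$ is $Q^\pi$. The optimal one satisfies
$$Q^*(s,a)=g(s,a)+\gamma\,\mathbb E\big[\min_{a'}Q^*(s',a')\mid s,a\big].$$
A policy $\pi$ that is greedy for a function $Q$ obeys the standard bound [26]
$$\|Q^\pi-Q^*\|_\infty\le\frac{2\gamma}{1-\gamma}\|Q-Q^*\|_\infty.\tag{1}$$

The data are $m$ i.i.d. transitions $(s_i,a_i,g_i,s_i')$, where $(s_i,a_i)$ has an arbitrary distribution. Given features $\phi(s,a)\in\mathbb R^n$, write $\phi_i:=\phi(s_i,a_i)$ and $\phi'_{ia}:=\phi(s_i',a)$. The LSTD matrix of a randomized policy $\pi$ and its mean are
$$\Omega^\pi:=\frac1m\sum_{i=1}^m\phi_i\Big(\phi_i-\gamma\sum_a\pi(a\mid s_i')\phi'_{ia}\Big)^{\!\top},\qquad\bar\Omega^\pi:=\mathbb E\,\Omega^\pi .$$
The Boltzmann policy with parameter $v\in\mathbb R^n$ is $\pi_v(a\mid s)\propto\exp(-\phi(s,a)^\top v)$.

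### B. Background on analysis and probability

**Fact 1** (Hadamard; see [27, Sec. 5.3]). *Let $G:\mathbb R^d\to\mathbb R^d$ be $C^1$, and suppose that all singular values of its Jacobian lie in $[\alpha,L]$ everywhere, with $\alpha>0$. Then $G$ is a diffeomorphism of $\mathbb R^d$. Consequently, $\alpha\|w-w'\|\le\|G(w)-G(w')\|\le L\|w-w'\|$.*

For $j=1,2$, let $\|X\|_{\psi_j}:=\inf\{t>0:\mathbb E\exp(|X/t|^j)\le2\}$.

**Fact 2** ([28, Chs. 2 and 4]).

- (i) *$\mathbb EX^2\le\|X\|_{\psi_2}^2$ and $\|XY\|_{\psi_1}\le\|X\|_{\psi_2}\|Y\|_{\psi_2}$.*
- (ii) *If $X_1,\dots,X_m$ are i.i.d. and $0<t\le m$, their average is within $C\|X_1\|_{\psi_1}\sqrt{t/m}$ of its mean with probability at least $1-2e^{-t}$.*
- (iii) *The unit sphere of $\mathbb R^d$ has a subset $\mathcal N$ with $|\mathcal N|\le9^d$ such that $\|v\|\le2\max_{y\in\mathcal N}y^\top v$ for every vector $v$, and $\|A\|\le2\max_{y,u\in\mathcal N}y^\top Au$ for every matrix $A$.*

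## III. Main Results

### A. Problem formulation

Define the temporal-difference errors and their correlation with the features by
$$\delta_i(w):=\phi_i^\top w-g_i-\gamma\min_a\phi_{ia}'^\top w,\qquad F(w):=\frac1m\sum_{i=1}^m\delta_i(w)\,\phi_i.\tag{2}$$
The fixed points of LSPI on a feature set $U$ are the vectors $w\in\mathbb R^U$ with $F(w)_U=0$.

The target is a vector $w^*\in\mathbb R^S$, where the set $S$ of $k\ge1$ relevant features is unknown. Its misspecification is $\zeta:=\|\mathbb EF(w^*)\|$. If $Q^*=\phi^\top w^*$, the Bellman equation gives $\zeta=0$. For constants $0<\alpha\le L$, set
$$\kappa:=L/\alpha,\qquad N:=\lceil13\kappa^2k\rceil,\qquad K:=\min\{6N,n\}.\tag{3}$$

**Assumption 3.**

- (a) *For every unit vector $v$, both $\phi_1^\top v$ and $\max_a|\phi_{1a}'^\top v|$ have $\psi_2$-norm at most $\varsigma$. Also, $\|\delta_1(w^*)\|_{\psi_2}\le\sigma$.*
- (b) *For every $U\supseteq S$ with $|U|\le K$ and every $v\in\mathbb R^U$, the singular values of $\bar\Omega^{\pi_v}_{UU}$ lie in $[2\alpha,L/2]$.*

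Part (a) implies $\|\bar\Omega^\pi\|\le2\varsigma^2$, so the upper bound in (b) always holds with $L=4\varsigma^2$. It also gives $\zeta\le2\varsigma\|Q^*-\phi^\top w^*\|_\infty$. Part (b) does not restrict the signs of eigenvalues or minors. It allows LSTD to be singular on any set that misses a relevant feature.

### B. Recasting and solving the problem

Let $R$ be the largest $\|\cdot\|_{(K)}$-norm among the vectors $\phi_i$ and $\phi'_{ia}$. For $\epsilon>0$, define $F_\epsilon$ by replacing the minimum in (2) with
$$-\frac1\beta\log\sum_a\exp(-\beta\,\phi_{ia}'^\top w),\qquad\beta:=\frac{R\log|\mathfrak A|}{\epsilon}.\tag{4}$$
The Jacobian of $F_\epsilon$ is the LSTD matrix $J_\epsilon(w)=\Omega^{\pi_{\beta w}}$. Given a tolerance $\rho>0$, put
$$M:=R^4\log|\mathfrak A|,\qquad\epsilon_0:=\max\{\rho,\|F(0)\|_{(K)}\}.$$

Algorithm 1 tries to solve the equation on a working set $W$. Whether it succeeds or stalls, it returns a vector $z$. Algorithm 2 turns the squared entries of $z$ into bids, and admits a feature once its bids add up to one.

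**Algorithm 1** (Restricted solver; input $W$ and $\rho$).

1. Set $w:=0$ and $\epsilon:=\epsilon_0$.
2. Set $r:=F_\epsilon(w)_W$.
3. If $\|r\|\le\epsilon\le\rho/2$, return the point $w$ and the vector $z:=F(w)$. If $\|r\|\le\epsilon$ and $\epsilon>\rho/2$, halve $\epsilon$ and go to Step 2.
4. Set $z:=J_\epsilon(w)^\top r$. If $\|z_W\|<\alpha\|r\|/2$, return $z$ and no point.
5. Set $w:=w-z_W/(L^2+5M)$ and go to Step 2.

**Algorithm 2** (Feature selection by bidding).

1. Set $\theta:=0\in\mathbb R^n$.
2. Repeat the following round $4N$ times.
   - Run Algorithm 1 on $W:=\{j:\theta_j\ge1\}$. Store the returned point, if there is one.
   - Let $I$ index the $N$ largest values $|z_j|$ with $j\notin W$, or all such $j$ if there are fewer than $N$.
   - If $z_I\ne0$, add $z_j^2/\|z_I\|^2$ to $\theta_j$ for each $j\in I$.
3. Among the balls that are centered at a stored point and contain more than $2N$ stored points, counted with multiplicity, take a smallest one. Output its center $\hat w$.

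An *iteration* is one visit to Step 2 of Algorithm 1. It costs $O(mn|\mathfrak A|)$ operations. Neither algorithm uses the noise level.

**Theorem 4.** *Suppose that Assumption 3 holds, that $p\in(0,1/2]$, and that*
$$m\ge C\,\frac{\varsigma^4}{\alpha^2}\Big(K\log(mn|\mathfrak A|)+\log\frac1p\Big).\tag{5}$$
*Then the following hold with probability at least $1-p$.*

- (i) *The output of Algorithm 2 satisfies*
$$\|\hat w-w^*\|\le\Delta:=\frac{12}{\alpha}\max\Bigg\{\rho,\ \zeta+C\varsigma\sigma\sqrt{\frac{K\log(en/K)+\log(1/p)}{m}}\Bigg\}.$$
- (ii) *The total number of iterations is $O\big(N(L^2+M)\alpha^{-2}\log(2\epsilon_0/\rho)\big)$, where $M\le C\varsigma^4K^2\log^2(mn/p)\log|\mathfrak A|$.*
- (iii) *Let $\tilde w$ keep the $k$ entries of $\hat w$ of largest modulus. If $Q^*=\phi^\top w^*$, a greedy policy $\tilde\pi$ for $\phi^\top\tilde w$ satisfies*
$$\|Q^{\tilde\pi}-Q^*\|_\infty\le\frac{4\gamma\Delta}{1-\gamma}\,\sup_{s,a}\|\phi(s,a)\|_{(2k)}.$$
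- (iv) *LSPI on the features $S$ has a unique fixed point $w^{\rm o}$, and*
$$\|w^{\rm o}-w^*\|\le\frac1\alpha\Bigg(\zeta+C\varsigma\sigma\sqrt{\frac{k+\log(1/p)}m}\Bigg).$$
*If $\min_{j\in S}|w_j^*|>2\Delta$, the support of $\tilde w$ is $S$, and Algorithm 1 run on that support returns a point within $\rho/\alpha$ of $w^{\rm o}$.*

*Proof:* See Appendix B.

**Remark 5.** For fixed conditioning and $\zeta=0$, the statistical term in (i) has order $\sigma\sqrt{k\log(en/k)/m}$. This is minimax optimal already for sparse regression [29]. Part (iv) removes the logarithm and all shrinkage, which is the purpose of the penalty in [1]. Indeed, if $\Psi_\tau$ is the minimax concave penalty [15], then $0\in F(w^{\rm o})+\mu\,\partial\Psi_\tau(w^{\rm o})$ whenever $\mu\ge\|F(w^{\rm o})\|_\infty$ and $\tau\le\min_{j\in S}|w^{\rm o}_j|$. No claim is made about solving the penalized inclusion of [1] for arbitrary parameters.

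## IV. Solving a General Non-Monotone Equation

Now let $F:\mathbb R^n\to\mathbb R^n$ be arbitrary, and fix $\epsilon_0>0$ with $\epsilon_0\ge\|F(0)\|_{(K)}$. For $0<\epsilon\le\epsilon_0$, let $F_\epsilon$ be a $C^1$ map with Jacobian $J_\epsilon$. As before, $|S|=k$.

**Assumption 6** (of order $K$). *For all $U\supseteq S$ with $|U|\le K$, all $w,w'\in\mathbb R^U$, and all $\epsilon\in(0,\epsilon_0]$:*

- (a) *the singular values of $J_\epsilon(w)_{UU}$ lie in $[\alpha,L]$;*
- (b) *$\|(F_\epsilon(w)-F(w))_U\|\le\epsilon$ and $\|(J_\epsilon(w)-J_\epsilon(w'))_{UU}\|\le(M/\epsilon)\|w-w'\|$.*

If $F$ has an $H$-Lipschitz Jacobian, part (b) holds with $F_\epsilon=F$ and $M=H\epsilon_0$.

### A. Convergence analysis

The inner routine can stall only because a relevant coordinate is missing, and it then points toward such coordinates.

**Lemma 7.** *Suppose that Assumption 6 holds, $|W\cup S|\le K$, and $0<\rho\le\epsilon_0$. Algorithm 1 stops after $O\big((L^2+M)\alpha^{-2}\log(2\epsilon_0/\rho)\big)$ iterations. If it returns a point, then $w\in\mathbb R^W$ and $\|F(w)_W\|\le\rho$. Otherwise, $\|z_{S\setminus W}\|\ge\alpha\|r\|/2>0$.*

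**Theorem 8.** *Suppose that Assumption 6 holds with $K$ as in (3), and let $0<\rho\le\epsilon_0$. For every $x\in\mathbb R^S$, the output of Algorithm 2 satisfies*
$$\|\hat w-x\|\le\frac{12}{\alpha}\max\big\{\rho,\ \|F(x)\|_{(K)}\big\}.$$
*Moreover, there is a unique $w^{\rm o}\in\mathbb R^S$ with $F(w^{\rm o})_S=0$, and Algorithm 1 with $W=S$ returns a point within $\rho/\alpha$ of it.*

*Proof:* Both statements are proved in Appendix A.

In particular, an exact zero supported on $S$ is found at a cost logarithmic in the inverse accuracy.

### B. Lower bounds

Theorem 8 uses blocks of size at most $84\kappa^2k$. With a smaller constant in place of $84$, the problem needs $n^{\Omega(k/\kappa^2)}$ evaluations.

**Theorem 9.** *Let $k\le K$ and $n\ge(256kK)^2$. There is a family of maps, each with a unit-norm $k$-sparse zero $x$, that satisfy Assumption 6 of order $K$ with $F_\epsilon=F$, $\epsilon_0=1$, $M=O(\sqrt{K/k})$, and*
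$$L=4,\qquad\alpha=\tfrac17\sqrt{k/K},\qquad\text{so that}\qquad K=\kappa^2k/784.$$
*For every randomized algorithm that evaluates $F$ and its Jacobian at $q$ points, there is a member on which the output is within $1/2$ of $x$ with probability at most $(q+1)\,n^{-k^2/(512K)}$.*

*Proof:* See Appendix C.

The next result explains why Assumption 3(b) involves randomized policies.

**Proposition 10.** *Consider datasets from deterministic MDPs with three actions and $Q^*=\phi^\top w^*$ such that:*

- (a) *for every deterministic policy $\pi$, all principal submatrices of $\Omega^\pi$ have smallest singular value at least $m^{-2}$;*
- (b) *the map (2) satisfies $\|w-w^*\|\le3m^2\sqrt n\,\|F(w)\|$ for all $w$, and $F(w^*)=0$.*

*Unless $\mathrm{NP}=\mathrm{RP}$, no polynomial-time algorithm finds a point within $1/2$ of $w^*$ on all such datasets.*

*Proof:* See Appendix D.

By the Cauchy–Schwarz inequality, (b) implies the weak MVI $\langle F(w),w-w^*\rangle\ge-3m^2\sqrt n\,\|F(w)\|^2$. A weak MVI with a polynomial parameter therefore does not make the problem tractable. Related hardness for interactive RL was proved in [30].

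## V. Examples

Call the MDP *linear in $\phi_S$* if every function $(s,a)\mapsto\mathbb E[f(s')\mid s,a]$ lies in the span of the relevant features, as in [8].

**Proposition 11.** *Suppose that Assumption 3(a) holds and that $\Sigma:=\mathbb E\phi_1\phi_1^\top\succeq\lambda\,\mathrm{Id}$ with $\lambda>0$.*

(i) *Let $\|\phi_S\|\le B$ everywhere. Suppose that the relevant features are the indicators of a partition of the state-action space, or that the MDP is linear in $\phi_S$. Then $\sigma_{\min}(\bar\Omega^\pi_{SS})\ge(1-\gamma)\lambda^{3/2}/B$ for every policy $\pi$.*

(ii) *Suppose that $\sigma_{\min}(\bar\Omega^\pi_{SS})\ge\alpha_S>0$ for every Boltzmann policy, and that one of the following holds.*

- (a) *Fresh noise: $\mathbb E[(\phi_1)_{S^c}\mid(\phi_1)_S,s_1']=0$.*
- (b) *Exogenous distractors: the state is a pair $(y,\xi)$, the relevant features depend only on $(y,a)$, and the others are centered functions of $\xi$. The pair $(\xi_1,\xi_1')$ is independent of $(y_1,a_1,y_1')$, and $\xi_1$ and $\xi_1'$ have the same law.*
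- (c) *The MDP is linear in $\phi_S$.*

*Then $\sigma_{\min}(\bar\Omega^\pi_{UU})\ge(1-\gamma)\lambda\alpha_S^2/(12\varsigma^4)$ for every Boltzmann policy and every $U\supseteq S$.*

*Proof:* See Appendix E.

These bounds do not depend on $K$, and they hold for every $\gamma<1$. Case (a) covers the noise features of [1], with the noise regarded as part of the state. In that model, Assumption 3(b) reduces to conditioning of LSTD on the relevant features alone.

**Example 12.** The following instance adapts the cyclic complementarity example of [31]. Four state-action pairs are sampled equally often. Their features are the unit vectors $e_1,\dots,e_4$, and their losses are $0,0,0,1$. The fourth pair leads to an absorbing state with zero loss and zero features. For $j\le3$, pair $j$ leads to a state whose two actions have features
$$2e_j/\gamma\qquad\text{and}\qquad(2e_j+2e_{j-1}+e_4)/\gamma,$$
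where the index $0$ means $3$. These actions have losses $0$ and $1/\gamma$ and lead to absorption. Then $Q^*=\phi^\top e_4$.

If the second action has probability $p_j$, then
$$4(\bar\Omega^\pi w)_j=-w_j-p_j(2w_{j-1}+w_4)\quad(j\le3),\qquad4(\bar\Omega^\pi w)_4=w_4.$$
Every principal minor of $4\bar\Omega^\pi$ has modulus $1$ or $1+8p_1p_2p_3$, so Assumption 3(b) holds. The diagonal has negative entries, so $\bar\Omega^\pi$ is neither monotone nor a P-matrix. LSPI cycles through $e_4-e_1$, $e_4-e_2$, and $e_4-e_3$. Fitted Q-iteration from $e_4-e_1$ diverges, because its first coordinate is at most $-2^t$ after $t$ steps.

## VI. Conclusions

Feature selection in batch RL does not require monotonicity. Conditioning of LSTD on small supersets of the relevant features is enough to learn a sparse optimal Q-function in polynomial time, and to remove shrinkage bias when the relevant weights are detectable. The required block size is optimal in order for black-box methods.

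The analysis assumes independent transitions and known values of $k$, $\alpha$, and $L$, and no numerical tests are reported. The dependence of the statistical bounds on $\kappa$ is not claimed to be optimal. Trajectory data and adaptation to unknown conditioning remain open.

## Appendix A: Proofs of Lemma 7 and Theorem 8

Apply Fact 1 to $w\mapsto F_\epsilon(w)_U$ on $\mathbb R^U$, and let $\epsilon\downarrow0$. For $U\supseteq S$ with $|U|\le K$ and $w,w'\in\mathbb R^U$, this gives
$$\alpha\|w-w'\|\le\|(F(w)-F(w'))_U\|\le L\|w-w'\|.\tag{A.1}$$

*Proof of Lemma 7:* All iterates lie in $\mathbb R^W$. Let $\Lambda:=L^2+5M$. It is shown by induction that $\|r\|\le5\epsilon$ at every iteration.

Initially, $\|r\|\le2\epsilon_0$. When $\epsilon$ is halved, Assumption 6(b) bounds the new residual by $\epsilon+\epsilon+\epsilon/2=5(\epsilon/2)$.

For Step 5, let $G(w):=F_\epsilon(w)_W$. By Assumption 6 with $U=W\cup S$, this map is $L$-Lipschitz on $\mathbb R^W$ and has an $(M/\epsilon)$-Lipschitz Jacobian. For $d\in\mathbb R^W$,
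$$\begin{aligned}\|G(w+d)\|^2&=\|r\|^2+2\langle r,G(w+d)-G(w)\rangle+\|G(w+d)-G(w)\|^2\\&\le\|r\|^2+2\langle z_W,d\rangle+\big(M\|r\|/\epsilon+L^2\big)\|d\|^2\\&\le\|r\|^2+2\langle z_W,d\rangle+\Lambda\|d\|^2.\end{aligned}$$
Step 5 takes $d=-z_W/\Lambda$ and is reached only when $\|z_W\|\ge\alpha\|r\|/2$. It therefore multiplies $\|r\|^2$ by at most $1-\alpha^2/(4\Lambda)$, which completes the induction.

Each value of $\epsilon$ thus uses at most $\lceil4\Lambda\alpha^{-2}\log25\rceil$ gradient steps, and there are $O(\log(2\epsilon_0/\rho))$ values.

If a point is returned, then $\|F(w)_W\|\le2\epsilon\le\rho$. Otherwise $\|r\|>\epsilon$. Since $r$ is supported on $W\subseteq U$, the vector $z_U$ is the image of $r$ under $(J_\epsilon(w)_{UU})^\top$. Hence $\|z_U\|\ge\alpha\|r\|$, and
$$\|z_{S\setminus W}\|\ge\|z_U\|-\|z_W\|\ge\alpha\|r\|/2.\qquad\blacksquare$$

*Proof of Theorem 8:* Each round adds at most one to $\sum_j\theta_j$, so $|W|\le4N$. The sets $U:=W\cup S$ and $U':=U\cup I$ therefore have at most $K$ elements.

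Let $\bar\rho:=\max\{\rho,\|F(x)\|_{(K)}\}$. Call a round *accurate* if it stores a point within $4\bar\rho/\alpha$ of $x$.

*Step 1: every other round satisfies*
$$z_{S\setminus W}\ne0\qquad\text{and}\qquad\|z_{S\setminus W}\|\ge\frac2{5\kappa}\|z_I\|.\tag{A.2}$$
If no point is returned, Assumption 6(a) on $U'$ gives $\|z_I\|\le L\|r\|$. Then (A.2) follows from Lemma 7.

Suppose instead that a point $w$ is returned with $D:=\|w-x\|>4\bar\rho/\alpha$. Here $z=F(w)$. Applying (A.1) on $U$ and on $U'$ gives
$$\|z_{S\setminus W}\|\ge\alpha D-\|F(x)_U\|-\|z_W\|\ge\alpha D-2\bar\rho>\tfrac12\alpha D,$$
$$\|z_I\|\le LD+\bar\rho\le\tfrac54LD.$$
These two inequalities imply (A.2).

*Step 2: fewer than $2N$ rounds are not accurate.* Every $j\notin W\cup I$ has $z_j^2\le\|z_I\|^2/N$. In a round satisfying (A.2), it follows that $z_I\ne0$ and
$$\frac{\|z_{S\cap I}\|^2}{\|z_I\|^2}\ge\frac4{25\kappa^2}-\frac kN\ge\frac kN,$$
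because $N\ge13\kappa^2k$. Such a round adds at least $k/N$ to $\sum_{j\in S}\theta_j$.

A score grows only while it is below one, and by at most one per round. Thus $\sum_{j\in S}\theta_j<2k$ at all times, which proves the claim.

*Step 3: the output.* More than $2N$ stored points come from accurate rounds. A ball of radius $8\bar\rho/\alpha$ around any one of them contains all of them. The selected ball therefore has at most that radius. It contains more than $2N$ stored points, so by Step 2 it contains one from an accurate round. Hence $\|\hat w-x\|\le12\bar\rho/\alpha$.

Finally, Lemma 7 shows that Algorithm 1 always returns a point when $W=S$. By (A.1), these points converge as $\rho\downarrow0$ to a zero $w^{\rm o}$ of $F(\cdot)_S$ in $\mathbb R^S$. The same inequality gives uniqueness and the bound $\rho/\alpha$. $\blacksquare$

## Appendix B: Proof of Theorem 4

The policies visited by the algorithm depend on the data, so a uniform bound is needed.

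**Lemma B.1.** *Let $d:=K\log(mn|\mathfrak A|)+\log(1/p)\le m$. Under Assumption 3(a), with probability at least $1-p/4$,*
$$\|(\Omega^{\pi_v}-\bar\Omega^{\pi_v})_{UU}\|\le C\varsigma^2\sqrt{d/m}\qquad\text{for all }|U|\le K\text{ and }v\in\mathbb R^U.$$

*Proof:* It suffices to take $|U|=K$ and, by continuity, rational $v$. Fix $U$ and unit vectors $y,u\in\mathbb R^U$, and let
$$D:=\sup_vy^\top(\Omega^{\pi_v}-\bar\Omega^{\pi_v})u.$$

For $c\in\mathbb R^{\mathfrak A}$, let $b_i(v,c)$ be the action minimizing $\phi_{ia}'^\top v-c_a$, with ties broken in a fixed order. Put
$$X_i(v,c):=(\phi_i^\top y)\,\big(\phi_i-\gamma\phi'_{i,b_i(v,c)}\big)^\top u.$$
If the entries of $c$ are independent standard Gumbel variables, then $b_i(v,c)$ has law $\pi_v(\cdot\mid s_i')$. Hence $y^\top\Omega^{\pi_v}u=m^{-1}\sum_i\mathbb E_cX_i(v,c)$. Jensen's inequality and symmetrization with independent uniform signs $\varepsilon_i$ give, for $t>0$,
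$$\mathbb Ee^{tmD}\le\mathbb E_c\,\mathbb E\exp\Big(2t\sup_v\sum_i\varepsilon_iX_i(v,c)\Big).$$

Fix $c$ and the data. The actions $(b_i(v,c))_{i\le m}$ are determined by the signs of $h=m\binom{|\mathfrak A|}2$ affine functions of $v$. An arrangement of $h$ hyperplanes in $\mathbb R^K$ has at most
$$\sum_{j\le K}2^j\binom hj\le(2h+1)^K\le(m|\mathfrak A|^2)^K\le e^{2d}$$
faces. The supremum is therefore a maximum over at most $e^{2d}$ sums.

Moreover, for all $v$ and $c$,
$$|X_i(v,c)|\le Z_i:=|\phi_i^\top y|\big(|\phi_i^\top u|+\max_a|\phi_{ia}'^\top u|\big).$$
The $Z_i$ are i.i.d., and $\|Z_i\|_{\psi_1}\le2\varsigma^2$. Bounding the maximum of the exponentials by their sum, and averaging first over the signs, yields
$$\mathbb Ee^{tmD}\le e^{2d}\big(\mathbb E\cosh(2tZ_1)\big)^m.$$

Since $\mathbb EZ_1^j\le2\,j!\,(2\varsigma^2)^j$, one has $\mathbb E\cosh(2tZ_1)\le1+43t^2\varsigma^4$ when $t\varsigma^2\le1/8$. Choose $t=\sqrt{d/m}/(8\varsigma^2)$. Then $\mathbb Ee^{tmD}\le e^{3d}$, and Markov's inequality gives
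$$\mathbb P\big(D>112\,\varsigma^2\sqrt{d/m}\big)\le e^{-11d}.$$
There are at most $(81n)^K\le e^{8d}$ choices of $U$ and of $y,u$ in the net of Fact 2(iii). A union bound and $e^{-3d}\le p^3\le p/4$ complete the proof. $\blacksquare$

*Proof of Theorem 4:* Since $\alpha\le\varsigma^2$, condition (5) makes Lemma B.1 applicable and makes its bound at most $\alpha$. As $J_\epsilon(w)=\Omega^{\pi_{\beta w}}$, Assumption 6(a) then follows from Assumption 3(b).

The function (4) differs from the minimum by at most $\beta^{-1}\log|\mathfrak A|$. Hence $\|F_\epsilon(w)-F(w)\|_{(K)}\le\epsilon$. The Hessian of (4) is $-\beta$ times the covariance of $\phi'_{ia}$ under $\pi_{\beta w}(\cdot\mid s_i')$, so its $UU$ block has norm at most $\beta R^2$. Thus $J_\epsilon(\cdot)_{UU}$ is Lipschitz on $\mathbb R^U$ with constant $\beta R^3=M/\epsilon$. This verifies Assumption 6(b).

For a unit vector $y$, the variables $\delta_i(w^*)\phi_i^\top y$ are i.i.d. with $\psi_1$-norm at most $\varsigma\sigma$. Apply Fact 2(ii) on the nets of Fact 2(iii), first over all $\binom nK\le(en/K)^K$ supports and then over $S$ alone. By (5), each of the bounds
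$$\|F(w^*)\|_{(K)}\le\zeta+C\varsigma\sigma\sqrt{\frac{K\log(en/K)+\log(1/p)}m},\qquad\|F(w^*)_S\|\le\zeta+C\varsigma\sigma\sqrt{\frac{k+\log(1/p)}m}$$
holds with probability at least $1-p/4$. A union bound over samples and coordinates also gives $R^2\le K\varsigma^2\log(16mn/p)$ with probability at least $1-p/4$.

Work on the intersection of these four events. Parts (i) and (ii) follow from Theorem 8 with $x=w^*$ and from Lemma 7.

For (iii), $\|\tilde w-\hat w\|\le\|w^*-\hat w\|$ because $w^*$ is $k$-sparse. So $\tilde w-w^*$ is $2k$-sparse with norm at most $2\Delta$, and (1) applies.

For (iv), inequality (A.1) gives $\|w^{\rm o}-w^*\|\le\|F(w^*)_S\|/\alpha$. Under the minimum-signal condition, $|\hat w_j|>\Delta$ on $S$ and $|\hat w_j|\le\Delta$ elsewhere. Hence $\tilde w$ has support $S$, and the remaining claims follow from Theorem 8. $\blacksquare$

## Appendix C: Proof of Theorem 9

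Let $\delta:=\sqrt{k/K}$, $\eta:=\delta/8$, and $b:=\mathbf 1/\sqrt K\in\mathbb R^n$. For $|S|=k$, let $x:=\mathbf 1_S/\sqrt k$, so that $\langle b,x\rangle=\delta$.

Let $h$ vanish on $(-\infty,0]$, and let $h'(t)=c_0\min\{1,t/\eta\}$ for $t\ge0$, where
$$c_0:=\big(1-(\sqrt2+\tfrac12)\eta\big)^{-1}\le1+\delta/3.$$
Then $h(1-\sqrt2\,\eta)=1$. Define
$$\chi(w):=h\big(\langle x,w\rangle-\eta\sqrt{1+\|w\|^2}\big),\qquad F(w):=w-b+\chi(w)(b-x).$$
Since $\chi(x)=1$ and $\chi(0)=0$, one has $F(x)=0$ and $\|F(0)\|_{(K)}=1$.

*Conditioning.* Let $U\supseteq S$ with $|U|\le K$. The $UU$ block of the Jacobian is $\mathrm{Id}+uv^\top$, where $u=b_U-x$ and $v=h'\cdot(x-\eta y)$ for some $y$ with $\|y\|\le1$. Here $\|u\|\le\sqrt2$ and $\|v\|\le3/2$, so the block has norm at most $4$. Also,
$$1+\langle u,v\rangle\ge1-(1+\delta/3)(1-\delta+\sqrt2\,\eta)\ge5\delta/12.$$
By the Sherman–Morrison formula, the inverse has norm at most $1+12\|u\|\|v\|/(5\delta)\le7/\delta$. Finally, $\nabla\chi$ is $O(1/\eta)$-Lipschitz, which gives the bound on $M$.

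*Hiding the support.* Draw $S$ uniformly at random. Call $w\ne0$ *revealing* if $\langle x,w\rangle\ge\eta\|w\|$. Near every other point, $F$ coincides with the fixed map $w\mapsto w-b$. Every point within $1/2$ of $x$ is revealing.

Fix a unit vector $w$, and let $E:=\{j:w_j>\eta/(2\sqrt k)\}$. Then $|E|\le4k/\eta^2=256K$, and
$$\langle x,w\rangle\le\sqrt{|S\cap E|/k}+\eta/2.$$
If $w$ is revealing, then $|S\cap E|\ge t:=\lceil k^2/(256K)\rceil$. This has probability at most
$$\binom kt\Big(\frac{|E|}n\Big)^t\le\Big(\frac{256kK}n\Big)^t\le n^{-k^2/(512K)}.$$

Run the algorithm on the map $w\mapsto w-b$. Its $q$ queries and its output are independent of $S$. Unless one of these $q+1$ points is revealing, the run on $F$ is identical and fails. A union bound and averaging over $S$ prove the theorem. $\blacksquare$

## Appendix D: Proof of Proposition 10

Unless $\mathrm{NP}=\mathrm{RP}$, no polynomial-time algorithm finds the satisfying assignment of a 3-CNF formula that is promised to have exactly one [32]. Take such a formula, with $n-1$ variables, $h$ clauses, and solution $(w_j^*)_{j\ge1}\in\{\pm1\}^{n-1}$. Set $w_0^*:=0$ and $\gamma:=1/2$. View each literal as a linear form $\ell(w)=\pm w_j$.

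The dataset has $m=n+h$ transitions. Actions are duplicated where fewer than three are specified.

- For each $j=0,\dots,n-1$, one transition has feature $e_j$ and next features $0$ and $2e_j/\gamma$. Its loss is $1$ for $j\ge1$ and $0$ for $j=0$.
- For each clause, one transition has feature $-e_0$ and loss $1$. It has one next action for each literal $\ell$ of the clause, with $\gamma\phi'^\top w=-w_0-\ell(w)$.

Substitution in (2) gives
$$mF(w)_j=|w_j|-1\quad(j\ge1),\qquad mF(w)_0=|w_0|+\sum_{\text{clauses}}\Big(1-\max_\ell\ell(w)\Big).$$
All errors $\delta_i(w^*)$ vanish. Give each next state-action pair the loss $\phi^\top w^*$, followed by absorption at zero loss and zero features. These pairs are not sampled, and the resulting MDP has $Q^*=\phi^\top w^*$.

For a deterministic policy, $m\Omega^\pi$ has diagonal entries $\pm1$. Its off-diagonal entries lie in row $0$ and have total modulus at most $h$. Each of its principal submatrices therefore has an inverse of norm at most $1+h\le m$, which proves (a).

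For (b), let $t:=m\|F(w)\|_\infty$. Every clause term is at least $-t$, so $|w_0|\le(h+1)t$. If the signs of $(w_j)_{j\ge1}$ form the solution, then $|w_j-w_j^*|\le t$ for $j\ge1$. Otherwise some clause term is at least $1$. Then $t\ge1/(h+1)$, and $|w_j-w_j^*|\le2+t\le(2h+3)t$. In both cases $\|w-w^*\|_\infty\le3mt$, which gives (b).

A point within $1/2$ of $w^*$ reveals the satisfying assignment through its signs. $\blacksquare$

## Appendix E: Proof of Proposition 11

(i) Write $\bar\Omega^\pi_{SS}=\Sigma_{SS}(\mathrm{Id}-\gamma G)$. The function $\phi_S^\top Gv$ is the least-squares projection of the expected next value of $\phi_S^\top v$ onto the span of $\phi_S$. For partition indicators, the projection takes cellwise averages. For a linear MDP, it changes nothing.

In both cases, $G$ is nonexpansive for the norm $|v|:=\|\phi_S^\top v\|_\infty$. Since $\sqrt\lambda\,\|v\|\le|v|\le B\|v\|$,
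$$\|\bar\Omega^\pi_{SS}v\|\ge\frac\lambda B\,|v-\gamma Gv|\ge\frac{(1-\gamma)\lambda^{3/2}}B\,\|v\|.$$

(ii) Let $V:=U\setminus S$ and $A:=\bar\Omega^\pi_{SS}$. Let $D$ be the Schur complement of $A$ in $\bar\Omega^\pi_{UU}$. In each case, $\sigma_{\min}(D)\ge d:=(1-\gamma)\lambda$.

- In case (a), $\bar\Omega^\pi_{VS}=0$ and $D=\Sigma_{VV}$.
- In case (b), Boltzmann policies do not depend on $\xi$, so $\bar\Omega^\pi_{VS}=0$. The Cauchy–Schwarz inequality gives $v^\top Dv\ge(1-\gamma)v^\top\Sigma_{VV}v$.
- In case (c), $\bar\Omega^\pi_{UU}=\Sigma_{UU}-\gamma\Sigma_{US}H$ for some matrix $H$. Subtracting $\Sigma_{VS}\Sigma_{SS}^{-1}$ times the rows in $S$ from the rows in $V$ shows that $D=\Sigma_{VV}-\Sigma_{VS}\Sigma_{SS}^{-1}\Sigma_{SV}\succeq\lambda\,\mathrm{Id}$.

Let $\ell:=2\varsigma^2$, which bounds $\|\bar\Omega^\pi\|$, $\alpha_S$, and $d$. The block-inverse formula reads
$$(\bar\Omega^\pi_{UU})^{-1}=\begin{bmatrix}A^{-1}&0\\0&0\end{bmatrix}+\begin{bmatrix}-A^{-1}\bar\Omega^\pi_{SV}\\\mathrm{Id}\end{bmatrix}D^{-1}\begin{bmatrix}-\bar\Omega^\pi_{VS}A^{-1}&\mathrm{Id}\end{bmatrix}.$$
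Its norm is at most $1/\alpha_S+(1+\ell^2/\alpha_S^2)/d\le3\ell^2/(\alpha_S^2d)$, which is the claim. $\blacksquare$
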